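# Limits of Global-Then-Local Fitting for Optimization with Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The additive global and local Gaussian process (AGLGP) model describes a simulation response by a global trend plus independent processes on disjoint regions. To guide optimization, Meng, Wang and Ng (2021) fit it in two stages: first the trend, using $m$ inducing points, and then the local models on the residuals. We determine how accurate this procedure can be with Gaussian correlations, fixed regions, known noise variances and a nonadaptive design of $N$ replications. The responses considered are piecewise entire and include the sample paths of the model. For space-filling designs in one dimension, with at most $m!$ replications per point and some local lengthscale shorter than the global one, the integrated mean squared error is $\min\{m!,N\}/N$ up to a factor $N^{o(1)}$. The joint predictor has error $N^{-1+o(1)}$. Thus about $\log N/\log\log N$ inducing points remove the entire polynomial rate. In every dimension, no polynomial rate holds when the design has a limiting density and the inducing-point approximation is accurate. Finally, in one dimension with $m\ge\log N$, the smallest model-averaged error over all nonadaptive designs is $N^{-2/3+o(1)}$. It is attained by giving almost the whole budget to one region.

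**Key words:** simulation optimization; Gaussian process; global and local models; lower bounds

## 1. Introduction

Gaussian process (GP) based optimization minimizes an expected simulation response $f(x)=\mathbb E[y(x,\xi)]$ with the help of a metamodel, usually stochastic kriging (Ankenman et al. 2010). For large or nonstationary problems, the metamodel is often split into global and local parts (Snelson and Ghahramani 2007, Ba and Joseph 2012). The AGLGP model of Meng and Ng (2015) is of this type. Its global part uses the FITC inducing-point approximation (Quiñonero-Candela and Rasmussen 2005), and its local parts are independent GPs on disjoint regions.

Meng, Wang and Ng (2021) build their combined global and local search algorithm, CGLO, on this model, and Wang et al. (2022) develop a related parallel method. CGLO needs separate global and local predictions. Meng et al. therefore replace the joint kriging predictor by a two-stage predictor, which fits the global part alone and then fits the local parts to its residuals. They show that it is cheaper to estimate and is unbiased under the model. This leaves open how much accuracy is lost, and whether more inducing points or a better design could recover it.

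Earlier work on sequential fitting is mostly favorable. Floater and Iske (1996) interpolate residuals with successively narrower kernels, and Haaland and Qian (2011) prove error bounds for that scheme. Ba and Joseph (2012) give a sequential predictor that equals the joint one for given parameters. Their first step, however, accounts for the local covariance. Zou and Ding (2024) prove a lower bound on the number of backfitting iterations for GPs that are additive over coordinates.

It is also known that a single Gaussian kernel with a fixed lengthscale fits nonsmooth functions slowly (Smale and Zhou 2003, van der Vaart and van Zanten 2011). That result does not answer our question. The local stage is there to correct the global one, and for our responses it would converge at a nearly parametric rate if used alone. We are not aware of earlier lower bounds for the combined predictor.

Our contributions, all for Gaussian correlations and nonadaptive designs, are as follows.

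1. We find the order of the two-stage error, up to a factor $N^{o(1)}$, for space-filling designs in one dimension. Under the conditions of Theorem 1, it exceeds the joint error by the factor $\min\{m!,N\}$.
2. We show that with enough inducing points the loss persists under parameter estimation within a compact range, and that it can displace the predicted minimizer. For designs with a limiting density, we rule out polynomial rates in every dimension.
3. We show that in one dimension, with at least $\log N$ inducing points, the best model-averaged error over all designs is $N^{-2/3+o(1)}$.

Section 2 explains the mechanism. Section 3 reviews the model and states the assumptions. Section 4 treats space-filling designs, Section 5 optimizes over designs, and Section 6 concludes. All proofs are in the appendices.

## 2. Overview of the Lower Bounds

Take $f(x)=|x|$ on $[-1,1]$, with two regions meeting at zero. Use about $\sqrt N$ equally spaced points with $\sqrt N$ replications each, and $\log N$ inducing points. The response is linear in each region, and the local models alone have squared error $N^{-1+o(1)}$. If the global fit is subtracted first, the squared error becomes $N^{-o(1)}$.

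The reason is that a Gaussian kernel charges a penalty of roughly $j!$ for a monomial of degree $j$. Changing the lengthscale changes this charge only by a factor exponential in $j$. Both stages therefore act like polynomial fits that stop near the degree where $j!=N$.

The global stage does not know about the local processes, so it uses every available degree to approximate the corner. The local stage receives the resulting oscillation as part of its data. It cannot remove the highest degrees accurately, because they lie at its own limit of resolution. This leaves an error in every region.

The proofs use three classical ideas: the polynomial behavior of Gaussian kernels (Driscoll and Fornberg 2002), the contamination of a best approximation by a distant singularity (Saff 1988), and the sign-change argument for orthogonal polynomials (Szegő 1975).

## 3. The AGLGP Model and Its Two Predictors

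### 3.1. Model Review

The design space $\mathbb X=[-1,1]^d$ is partitioned into $K\ge2$ fixed Borel regions $D_1,\dots,D_K$, each containing a cube. When $d=1$, they are intervals numbered from left to right. Index $0$ refers to the global model. The covariances are

$$R_k(x,x')=\tau_k^2\gamma_k(x-x'),\qquad \gamma_k(x)=\exp\Big(-\sum_{j=1}^d\alpha_{k,j}x_j^2\Big),\qquad k=0,\dots,K.$$

The parameters are fixed and positive, with $\alpha_0\le\alpha_k$ coordinatewise. Meng et al. (2021) write $\theta,\sigma^2$ for $\alpha_0,\tau_0^2$. The prior mean is zero.

A design consists of points $x_1,\dots,x_n$ and replication counts $r_i\ge1$ with $\sum_i r_i\le N$. It is chosen before sampling. The noise is independent and normal, with known variance $\sigma_\epsilon^2(x)$ lying between two positive constants. The sample means are $Y_i=f(x_i)+\epsilon_i$. The design and the $m$ distinct inducing points in $\mathbb X$ may depend on $N$.

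**Table 1. Notation**

| Notation | Definition |
|---|---|
| $\Vert h\Vert$ | Supremum norm of $h$ on $\mathbb X$ |
| $H_k$ | Reproducing kernel Hilbert space of $R_k$ |
| $V$; $P$ | Span of $R_0(\cdot,z)$ over the inducing points $z$; orthogonal projection of $H_0$ onto $V$ |
| $\Lambda(x)$; $\bar\Lambda$ | FITC correction $\Vert(I-P)R_0(\cdot,x)\Vert_{H_0}^2$; its maximum on $\mathbb X$ |
| $\nu$ | Measure with mass $w_i=r_i/\sigma_\epsilon^2(x_i)$ at $x_i$ |
| $\tilde\nu$ | Measure with mass $\tilde w_i=(\Lambda(x_i)+1/w_i)^{-1}$ at $x_i$ |
| $W$; $\ell$ | $\min\{m!,N\}$; $\log N/\log\log N$ |

In penalized least squares form, the global and local kriging fits to data $y$ are

$$Gy=\arg\min_{g\in V}\Big\{\|g\|_{H_0}^2+\int(y-g)^2d\tilde\nu\Big\},\qquad S_ky=\arg\min_{h\in H_k}\Big\{\|h\|_{H_k}^2+\int_{D_k}(y-h)^2d\nu\Big\}.$$

The **two-stage predictor** of Meng et al. (2021, Section 3.2) is

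$$\hat y_2=GY+S_k(Y-GY)\quad\text{on }D_k.$$

The **joint predictor** of their Section 3.1 is $\hat y_1=g+h_k$ on $D_k$, where $g\in V$ and $h_k\in H_k$ together minimize

$$\|g\|_{H_0}^2+\sum_{k=1}^K\Big\{\|h_k\|_{H_k}^2+\int_{D_k}(Y-g-h_k)^2d\tilde\nu\Big\}.$$

We compare the risks $\mathcal R_j(f)=\mathbb E\int_{\mathbb X}(\hat y_j-f)^2dx$ for $j=1,2$.

Throughout, **$u\lesssim v$ means $u\le e^{C\ell}v$ for all large $N$**. The constant $C$ may depend on the fixed quantities above, on $f$, and on the constants in the assumptions. We write $u=e^{O(\ell)}v$ when both $u\lesssim v$ and $u\gtrsim v$. Note that $e^{C\ell}=N^{o(1)}$.

### 3.2. Assumptions and a Benchmark

**Assumption 1.** On each $D_k$, the real-valued response $f$ agrees with an entire function $f_k$ satisfying $|f_k(z)|\le Ce^{C|z|^2}$ on $\mathbb C^d$. The functions $f_1,\dots,f_K$ are not all identical.

This covers splines with knots at the region boundaries, other than polynomials. It also holds almost surely when

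$$f=f_{\rm global}+\sum_{k=1}^K\mathbf 1_{D_k}f^k_{\rm local},\tag{1}$$

where the terms are independent centered GPs with covariances $R_0,\dots,R_K$ (see Appendix A).

**Assumption 2.**

(a) For every fixed $A$ and every region, $\int_{D_k}|p|\,d\nu\gtrsim N\|p\|$ uniformly over polynomials $p$ of degree at most $A\ell$.

(b) $\bar\Lambda\max_i r_i\lesssim1$.

Part (a) is our space-filling condition. By Markov's polynomial inequality, it holds if the budget is shared equally over a regular grid with at least $(\log N)^3$ points per axis. Part (b) says that the FITC correction does not overwhelm the noise of a sample mean. When $d=1$ we have $\bar\Lambda\lesssim1/W$ for any inducing points. Part (b) then holds if $\max_i r_i\le m!$, and in particular whenever $m!\ge N$.

**Lemma 1.** *Under Assumptions 1 and 2, $\mathcal R_1(f)=e^{O(\ell)}/N$ and $\mathcal R_2(f)\gtrsim1/N$. The variance of $\hat y_2(x)$ is $\lesssim1/N$ uniformly in $x$. With $g=Gf$, its bias on $D_k$ is*

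$$\mathbb E\hat y_2-f=(g-S_kg)-(f_k-S_kf_k),\qquad\text{where }\|f_k-S_kf_k\|\lesssim N^{-1/2}.\tag{2}$$

Any polynomial loss must therefore come from $g-S_kg$, the part of the global fit that the local stage fails to remove.

## 4. Error Under Space-Filling Designs

### 4.1. The Order of the Error in One Dimension

The argument has three steps. The local stage cannot remove terms of high degree (Lemma 2). The global stage must create such terms (Lemma 3). With few inducing points, the difference in lengthscales carries them to still higher degrees (Lemma 4).

Define the coefficients $c^k_\beta(h)$ of an entire function by $h=\gamma_k\sum_\beta c_\beta^k(h)x^\beta$. In the next three lemmas, Assumptions 1 and 2 hold and $g=Gf$.

**Lemma 2.** *For fixed $A$, every $k\ge1$ and every multi-index $\beta$ of degree $j\le A\ell$,*

$$|c^k_\beta(g)|\lesssim(1+N/j!)\,\|g-S_kg\|+N^{-10}.$$

**Lemma 3.** *Let $d=1$. There is a constant $A_0$ such that, if $W\ge e^{A_0\ell}$, then for each $k=0,\dots,K$ some $t\le30\ell$ satisfies $t!\gtrsim W$ and $|c^k_t(g)|\gtrsim1$.*

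**Lemma 4.** *Let $d=1$ and $m!<N$. Then $\|g\|_{H_0}^2\lesssim m!$. If also $\alpha_k>\alpha_0$ and $m!\ge e^{A_0\ell}$, then some $i\le32\ell$ satisfies $i!\gtrsim N$ and $|c_i^k(g)|\gtrsim\sqrt{m!/N}$.*

**Theorem 1.** *Let $d=1$ and let Assumptions 1 and 2 hold. Suppose that $m!\ge N$, or that $\alpha_k>\alpha_0$ for some $k$. Then*

$$\mathcal R_2(f)=e^{O(\ell)}\,\frac{\min\{m!,N\}}{N},\qquad\text{whereas}\qquad \mathcal R_1(f)=e^{O(\ell)}\,\frac1N.$$

For example, if $m\sim c\ell$ with $0<c<1$, the two-stage risk is $N^{-(1-c)+o(1)}$. Adding inducing points thus worsens the exponent. Once $m!\ge N$, the risk is at least $\exp(-C\log N/\log\log N)$, wherever the inducing points are placed.

### 4.2. Estimated Parameters and the Predicted Minimizer

The bias bound is deterministic and uniform, so it also covers parameters chosen from the data.

**Corollary 1.** *Let $d=1$, let Assumptions 1 and 2(a) hold, and let $n\le N^{1-c}$ for some $c>0$. Allow the inducing points and all $\tau_k,\alpha_k$ to depend on the data, with $m!\ge N$ and the parameters confined to a fixed compact subset of $(0,\infty)$. Then $\int(\hat y_2-f)^2dx\ge e^{-C\ell}$ with probability tending to one.*

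The loss can affect optimization even when the response is strongly convex, is twice continuously differentiable, and has its minimum far from the region boundary.

**Corollary 2.** *Let $D_1=[-1,0]$ and $D_2=(0,1]$, let $m!\ge N$, and let Assumption 2(a) hold. For each large $N$ there is an $a\in[-3/4,-1/4]$ such that the following holds for*

$$f(x)=(x-a)^2+\max\{x,0\}^3.$$

*With probability tending to one, any minimizers $\hat x_1,\hat x_2$ of $\hat y_1,\hat y_2$ over $D_1$ satisfy*

$$f(\hat x_1)-\min f\le e^{C\ell}/N,\qquad f(\hat x_2)-\min f\ge e^{-C\ell}.$$

### 4.3. Higher Dimensions

Counting sign changes is specific to one dimension. For general $d$ we use a more regular design instead.

**Assumption 3.** We have $\bar\Lambda\le N^{-2}$. There are $c>0$ and a function $\rho$ lying between two positive constants such that, for all large $N$, all $k\ge1$ and all $h\in C^1(\mathbb X)$,

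$$\Big|\frac1N\int_{D_k}h\,d\nu-\int_{D_k}h\rho\,dx\Big|\le N^{-c}(\|h\|+\|\nabla h\|).$$

The first condition holds if the inducing points contain a product grid with $3\ell$ points per axis, by the variance bound of Karvonen and Oates (2026). The second holds for polyhedral regions, Lipschitz noise variance and an equally replicated grid of about $\sqrt N$ points.

**Theorem 2.** *In any dimension, under Assumptions 1 and 3, $\mathcal R_1(f)=e^{O(\ell)}/N$, while $\mathcal R_2(f)\ge e^{-C\ell}$ for infinitely many $N$. In particular, $\mathcal R_2(f)$ is not $O(N^{-a})$ for any $a>0$.*

## 5. The Best Possible Design

We now drop every condition on the placement of points and the allocation of replications. Let $\bar{\mathcal R}_j$ be the expectation of $\mathcal R_j(f)$ when $f$ is drawn from (1), with the same parameters that the predictors use.

**Theorem 3.** *Let $d=1$ and $m\ge\log N$. Uniformly over the locations of the inducing points,*

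$$\inf\bar{\mathcal R}_2=e^{O(\ell)}N^{-2/3},\qquad \inf\bar{\mathcal R}_1=e^{O(\ell)}N^{-1},$$

*where the infima run over all nonadaptive designs with at most $N$ replications. The first order is attained by giving about $N/2$ replications to $D_1$ and about $N^{2/3}$ to each other region.*

To see where the exponent comes from, give one region a budget of order $N$ and the others $N^s$. The global fit then follows the first region, and the others disturb it by about $N^{s-1}$. The resulting squared bias $N^{2s-2}$ equals the variance $N^{-s}$ in the other regions at $s=2/3$. The main content of the theorem is that no clustering of points and no uneven replication improves on this balance.

## 6. Conclusion

With Gaussian correlations and enough inducing points, fitting the global model first can cost the whole polynomial rate of the AGLGP predictor. In one dimension, the best nonadaptive design recovers two thirds of the exponent.

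Separate global and local predictions do not require this loss. Let $\mathbf C=\boldsymbol\Lambda+\mathbf L+\boldsymbol\Sigma_\epsilon$ be the sum of the FITC correction, the local covariance and the noise covariance at the design points. In the matrix notation of Meng et al. (2021), set

$$\hat y_g=\mathbf g'(\mathbf G_m+\mathbf G_{mn}\mathbf C^{-1}\mathbf G_{nm})^{-1}\mathbf G_{mn}\mathbf C^{-1}\mathbf Y,\qquad \hat y_l=\mathbf l'\mathbf C^{-1}(\mathbf Y-\hat y_g(\mathbf X)).$$

The Woodbury identity gives $\hat y_g+\hat y_l=\hat y_1$, as in the sequential form of Ba and Joseph (2012). Since $\mathbf C$ is block diagonal, the cost for given parameters remains $O(nm^2+nB^2)$, where $B$ is the largest number of points in a region and $m\le n$.

Our results are asymptotic statements about the metamodel, and they do not describe the adaptive path of CGLO. Three questions remain open. The first is whether adaptive sampling can improve on $N^{-2/3}$. The second is the best design exponent for $d\ge2$. The third is the exact order when all lengthscales are equal and $m!<N$.

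## Appendix A. Basic Estimates

The constants $C,c>0$ may change from line to line, and $N$ is large. We use the formula of Steinwart et al. (2006),

$$\|h\|_{H_k}^2=\tau_k^{-2}\sum_\beta\beta!\,(2\alpha_k)^{-\beta}c_\beta^k(h)^2.\tag{3}$$

**(A1) Polynomials.** For polynomials of degree at most $j$, the following agree up to factors $C^{j+1}$: the largest coefficient, the supremum on a fixed cube or complex ball, and the $L^2$ norm on a fixed cube. Also, $\|pq\|\ge C^{-j-1}\|p\|\|q\|$. These are standard consequences of the Chebyshev and Markov inequalities and the product inequality for polynomial norms (Borwein and Erdélyi 1995). When $j=O(\ell)$, the factors are $\lesssim1$, and (3) gives $\|\gamma_kp\|_{H_k}^2\lesssim j!\,\|p\|^2$.

**(A2) Truncation.** Say that an entire function $h$ has *envelope* $M$ if $|h(z)|\le Me^{C|z|^2}$. Its first derivatives and $h/\gamma_k$ then have envelope $CM$. By (3) and Cauchy–Schwarz, any $h\in H_k$ has envelope $C\|h\|_{H_k}$.

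Cauchy's estimate at radius $\sqrt j$ gives $|c_\beta^k(h)|\le MC^j/\sqrt{j!}$ in degree $j$. Let $h^{[k]}$ be the expansion $\gamma_k\sum c^k_\beta(h)x^\beta$ cut off at degree $30\ell$. Since $\lfloor30\ell\rfloor!=N^{30+o(1)}$,

$$\|h^{[k]}\|_{H_k}\lesssim M,\qquad |h-h^{[k]}|\le MN^{-14}\quad\text{on any fixed complex ball}.$$

A GP with covariance $R_k$ can be written as $\tau_k\gamma_k\sum_\beta\xi_\beta(2\alpha_k)^{\beta/2}x^\beta/\sqrt{\beta!}$ with independent standard normal $\xi_\beta$. By Cauchy–Schwarz, it has an envelope $M$ with $M^2=C\sum2^{-|\beta|}\xi_\beta^2$, so $\mathbb EM^2<\infty$.

**(A3) Norm comparison.** Call $h$ *tame* if it has envelope $N^4$. By (A1) and (A2), the coefficients $c_\beta^k(h)$ of a tame function, its supremum on a fixed complex ball, and its first two derivatives on $\mathbb X$ are all $\lesssim\|h\|_{L^2(Q)}+N^{-10}$. Here $Q\subset\mathbb X$ is any fixed cube.

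**(A4) Zeros.** Let $d=1$. If $h$ has envelope $M$ and $j$ zeros $z_i$ in $|z|\le2$, counted with multiplicity, then

$$j!\,\|h\|^2\le C^{j+1}M^2.$$

This follows from the maximum principle for $h/\prod_i(z-z_i)$ on $|z|\le2+\sqrt j$.

Now $\Lambda(x)$ is the largest value of $h(x)^2$ over unit vectors of $H_0$ that vanish at the inducing points. Hence $\bar\Lambda\le C^{j+1}/j!$ for every $j\le m$, a known bound (Yarotsky 2013). It gives $\bar\Lambda\lesssim1/W$ in general, and $\bar\Lambda\le N^{-100}$ when $m\ge\log N$.

**(A5) Normal equations.** For $h\in H_k$,

$$\langle S_ky,h\rangle_{H_k}=\int_{D_k}(y-S_ky)h\,d\nu.\tag{4}$$

The analogous equation holds for $G$ and $\tilde\nu$ with test functions in $V$. Using the test function $Ph$ and the bound $\|h-Ph\|\le\bar\Lambda^{1/2}\|h\|_{H_0}$, we obtain, for all $h\in H_0$,

$$\Big|\int(y-Gy)h\,d\tilde\nu-\langle Gy,h\rangle_{H_0}\Big|\le\bar\Lambda^{1/2}\|h\|_{H_0}\int|y-Gy|\,d\tilde\nu.\tag{5}$$

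Using $Gy$ as the test function gives

$$\|Gy\|_{H_0}^2+\int(Gy)^2d\tilde\nu=\int y\,Gy\,d\tilde\nu\le\int y^2d\tilde\nu,\tag{6}$$

and likewise for $S_k$. For bounded $f$ and $g=Gf$, it follows that $\|g\|_{H_0}\le C\sqrt N$ and $\int|f-g|\,d\tilde\nu\le CN$. Therefore

$$\frac1N\Big|\int(f-g)h\,d\tilde\nu\Big|\le C\big(N^{-1/2}+\bar\Lambda^{1/2}\big)\|h\|_{H_0}.\tag{7}$$

## Appendix B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Assumption 2(b) gives $\nu\ge\tilde\nu\gtrsim\nu$. Apply Assumption 2(a) to $(h^{[k]}/\gamma_k)^2$. For $h$ with envelope $M$, this yields

$$N\|h\|^2\lesssim M^2+\int_{D_k}h^2d\tilde\nu.\tag{8}$$

Together with (6), it implies

$$\|Gy\|^2\lesssim\frac1N\int y^2d\nu,\qquad\|S_ky\|^2\lesssim\frac1N\int_{D_k}y^2d\nu.\tag{9}$$

*Bias.* At the candidate $h^{[k]}$, the objective defining $S_kh$ is $\lesssim M^2$. Thus $h-S_kh$ has envelope $\lesssim M$, and $\int_{D_k}(h-S_kh)^2d\nu\lesssim M^2$. By (8),

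$$\|h-S_kh\|\lesssim M/\sqrt N.\tag{10}$$

Linearity and (10) prove (2). For the joint predictor, use the candidate $g=0$, $h_k=f_k^{[k]}$. The same argument bounds its bias by $\lesssim N^{-1/2}$. For later use, the candidate $Ph^{[0]}$ also shows that

$$\|Gh\|_{H_0}\lesssim M\quad\text{whenever }\bar\Lambda\lesssim1/N.\tag{11}$$

*Variance.* Each of $G$, $S_k$ and the joint fit is penalized least squares in a Hilbert space, with weights at most $w_i$. Let $\mathcal T$ be the operator of its weighted sum of squares. The covariance of the fit is at most

$$(I+\mathcal T)^{-1}\mathcal T(I+\mathcal T)^{-1}\preceq(I+\mathcal T)^{-1}.$$

Its variance at $x$ is therefore at most $\sup\{h(x)^2:\langle h,(I+\mathcal T)h\rangle\le1\}$, which is $\lesssim1/N$ by (8). The noise in $\hat y_2$ is $G\epsilon+S_k\epsilon-S_kG\epsilon$, and (9) bounds the last term through the variance of $G\epsilon$.

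*Lower bound.* Let $\hat y(x)=\sum_i\lambda_i(x)Y_i$ be any linear predictor, with mean $u$. Cauchy–Schwarz gives $u^2\le CN\operatorname{Var}\hat y(x)$. Its mean squared error is thus at least

$$(u-f(x))^2+\frac{u^2}{CN}\ge\frac{f(x)^2}{1+CN}.$$

Integration over $\mathbb X$ completes the proof. ∎

**Proof of Lemma 2.** Put $e=g-S_kg$. This function is tame by (6) and (9). Equation (4) says that $S_kg=\int_{D_k}R_k(\cdot,x)e(x)\,d\nu(x)$. Hence

$$|c_\beta^k(S_kg)|=\tau_k^2\frac{(2\alpha_k)^\beta}{\beta!}\Big|\int_{D_k}x^\beta\gamma_ke\,d\nu\Big|\lesssim\frac N{j!}\|e\|.$$

By (A3), $|c_\beta^k(e)|\lesssim\|e\|+N^{-10}$. Adding the two bounds proves the lemma. ∎

## Appendix C. Proof of Lemma 3

Let $s=\lceil A\ell/\log\ell\rceil$, where the constant $A$ will be chosen below. Let $p_i$ be the Taylor polynomial of degree $s$ of $f_i/\gamma_k$. Since $\log s!\sim A\ell$, (A2) gives $\|f_i/\gamma_k-p_i\|\le e^{-A\ell/3}$.

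For $j\le2\ell$, let $q$ be the Taylor polynomial of degree $j$ of $g/\gamma_k$, and put $\eta=\|g/\gamma_k-q\|$. Define $v=p_i-q$ on $D_i$.

We claim that $v$ has at most $j+K(s+2)$ sign changes. This is clear if $\deg q\le s$. Otherwise, suppose that $p_i-q$ has $n_i$ zeros inside $D_i$. By Rolle's theorem, the nonzero polynomial $q^{(s+1)}$ has at least $n_i-s-1$ zeros there. Thus $\sum_i n_i\le j+K(s+1)$, and the boundaries add at most $K-1$ changes.

There is therefore a polynomial $\omega$ with leading coefficient $\pm1$, roots in $\mathbb X$ and degree $J\le j+K(s+2)\le3\ell$, such that $\omega v\ge0$ on $\mathbb X$.

Two of the $f_i$ differ, so $\|p_i-q\|\ge c$ for some $i$. By (A1) and Assumption 2,

$$\frac1N\int\gamma_0\gamma_k\,\omega v\,d\tilde\nu\gtrsim1.$$

On the other hand, (7) with $h=\gamma_0\omega$ and (A4) give

$$\frac1N\Big|\int(f-g)\gamma_0\omega\,d\tilde\nu\Big|\lesssim\sqrt{J!/W}.$$

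Since $|(f-g)/\gamma_k-v|\le\eta+e^{-A\ell/3}$, we conclude that

$$1\le e^{C_1\ell}\big(\eta+e^{-A\ell/3}+\sqrt{J!/W}\big).\tag{12}$$

All polynomials used here have degree at most $5\ell$ for large $N$, so $C_1$ does not depend on $A$ or $j$.

Fix $A=3(C_1+1)$. Then $J!\le j!\,(3\ell)^{K(s+2)}\le j!\,e^{C_2\ell}$. Set $A_0=C_2+2C_1+2$, and take the largest $j$ with $j!\le We^{-A_0\ell}$. The last two terms of (12) now contribute at most $2e^{-\ell}$, so $\eta\gtrsim1$.

Because $g$ is tame, degrees above $30\ell$ contribute $O(N^{-10})$ to $\eta$. Some $t$ with $j<t\le30\ell$ therefore has $|c_t^k(g)|\gtrsim1$. It also satisfies $t!\ge(j+1)!\gtrsim W$. ∎

## Appendix D. Proofs of Lemma 4 and Theorem 1

**Proof of Lemma 4.** Write $c_j=c_j^0(g)$, with $c_j=0$ for $j<0$. By (9) and (A3), $|c_j|\lesssim1$. Also $m\le2\ell$.

Since $g\in V$, we have $g/\gamma_0=\sum_{i=1}^ma_ie^{\lambda_ix}$ with distinct $\lambda_i\in[-2\alpha_0,2\alpha_0]$. Hence $j!\,c_j=\sum_ia_i\lambda_i^j$. In this sum, replace $\lambda^j$ by its interpolating polynomial at $\lambda_1,\dots,\lambda_m$. The divided difference of order $p$ is at most $\binom jp(2\alpha_0)^{j-p}$ in absolute value. By Newton's formula, the absolute values of the interpolant's coefficients sum to at most $(1+4\alpha_0)^j$. Thus, for every $j\ge0$,

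$$j!\,|c_j|\le C^j\max_{p<m}p!\,|c_p|\le e^{C\ell}C^jm!.\tag{13}$$

In (3), use $|c_j|\lesssim1$ for $j<m$ and (13) for $j\ge m$. This gives $\|g\|_{H_0}^2\lesssim m!$.

For the second claim, Lemma 3 provides $t\le30\ell$ with $t!\gtrsim m!$ and $|c_t|\gtrsim1$. Put

$$b=\alpha_k-\alpha_0>0,\qquad s=\lceil A\ell/\log\ell\rceil,\qquad u_j=c_{t+2(j-s)},$$

where $A\ge1$. We have $g/\gamma_k=e^{bx^2}g/\gamma_0$. For an integer $y\ge s$ and $i=t+2(y-s)$, multiplying the series gives

$$y!\,b^{-y}c_i^k(g)=\sum_{j\le y}u_jb^{-j}\frac{y!}{(y-j)!}.\tag{14}$$

Let $y_0$ be the least integer with $(y_0!)^2\ge N/m!$. Then $y_0\le(1/2+o(1))\ell$. We consider the $2s+1$ integers $y_0+s\le y\le y_0+3s$, all of which lie in $[0,\ell]$. The sum (14) is split into three parts. For large $N$, the constants in the three bounds do not depend on $A$.

*Terms with $0\le j\le2s$.* These form the polynomial

$$Q(y)=\sum_{j=0}^{2s}u_jb^{-j}\,y(y-1)\cdots(y-j+1).$$

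Its $s$th forward difference at zero is $s!\,b^{-s}c_t$. Hence $|Q|\ge(2b)^{-s}s!\,|c_t|$ at one of the points $0,\dots,s$. Lagrange interpolation from our $2s+1$ integers to any point of $[0,\ell]$ has norm at most $(2\ell)^{2s}/(2s)!=e^{o(\ell)}$. Moreover, $s!=\ell^se^{o(\ell)}$. One of our integers $y$ therefore satisfies $|Q(y)|\ge e^{-C\ell}\ell^s$.

*Terms with $j<0$.* Only those with $|j|\le t/2$ are nonzero, and $y!/(y-j)!\le1$. Their total is at most $e^{C\ell}$ in absolute value.

*Terms with $j=s+p$ and $p>s$.* By (13) and $t!\gtrsim m!$, we have $|u_j|\le e^{C\ell}C^p/(2p)!$. Their total is at most

$$e^{C\ell}\ell^s\sum_{p>s}(C\ell/p^2)^p\le e^{C\ell}\ell^{s/2}.$$

Since $\ell^s\ge e^{A\ell}$, a large fixed $A$ makes (14) at least one in absolute value at the selected $y$. Then

$$|c_i^k(g)|\ge b^y/y!\gtrsim\sqrt{m!/N},$$

because $y!\le(y_0-1)!\,\ell^{3s+1}$. Finally, $i\le32\ell$ and $i!\ge t!\,(y_0!)^2\gtrsim N$. ∎

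**Proof of Theorem 1.** By (6) and Lemma 4, $\|g\|_{H_0}^2\lesssim W$. Inequality (10) gives $\|g-S_kg\|^2\lesssim W/N$, and Lemma 1 gives the upper bound.

For the lower bound, first let $W\ge e^{A_1\ell}$ with $A_1\ge A_0$. Apply Lemma 2 together with Lemma 3 if $m!\ge N$, or with Lemma 4 if $m!<N$. In either case, some $k$ satisfies $\|g-S_kg\|\gtrsim\sqrt{W/N}$. By (A3), the same bound holds in $L^2(D_k)$. For large fixed $A_1$, it dominates the other term in (2).

If $W<e^{A_1\ell}$, the bound $\mathcal R_2(f)\gtrsim1/N$ from Lemma 1 suffices. ∎

## Appendix E. Proofs of the Corollaries and Theorem 2

**Proof of Corollary 1.** When $m!\ge N$, the preceding lower bound on the bias does not use Lemma 4. Its constants are uniform over the inducing points and over parameters in a compact set. By (9), the squared supremum of the noise term is $\lesssim N^{-1}\sum_iw_i\epsilon_i^2$, simultaneously for all these choices. The last sum has mean $n\le N^{1-c}$. With probability tending to one, the noise term is therefore negligible compared with the bias. ∎

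**Proof of Corollary 2.** Let $g$ be the global fit to $\max\{x,0\}^3$, and put $e=g-S_1g$. Lemmas 2 and 3 and (9) give $\|e\|=e^{O(\ell)}$. By (4),

$$\Big|\int_{D_1}e\gamma_1\,d\nu\Big|=\tau_1^{-2}|S_1g(0)|\lesssim1.$$

Thus $|e|\lesssim1/N$ somewhere in $D_1$, and so $\|e'\|\gtrsim1$. Applying (A3) to $e'$ provides $a\in[-3/4,-1/4]$ with $|e'(a)|\gtrsim1$.

By (10) and (11), the two-stage bias for the polynomial $(x-a)^2$ is $\lesssim N^{-1/2}$. By Lemma 1 and Markov's inequality, the noise terms of both predictors are tame and have $L^2(D_1)$ norm $\lesssim N^{-1/2}$, with probability tending to one. On $D_1$ we then have

$$\hat y_1=(x-a)^2+\zeta_1,\qquad\hat y_2=(x-a)^2+e+\zeta_2.$$

By (A3), the functions $\zeta_1,\zeta_2$ and their first two derivatives are $\lesssim N^{-1/2}$.

It follows that $\hat x_1$ is an interior point and $|\hat x_1-a|\lesssim N^{-1/2}$. In contrast, $|\hat y_2'(a)|\gtrsim1$ and $|\hat y_2''|\lesssim1$ on $D_1$. Every stationary point of $\hat y_2$, and each endpoint of $D_1$, is therefore at distance $\gtrsim1$ from $a$. ∎

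**Proof of Theorem 2.** Applying Assumption 3 to $p^2$ and using (A1) gives $\int_{D_k}p^2d\nu\gtrsim N\|p\|^2$. Hence Assumption 2 holds, and Lemmas 1 and 2 apply.

Use the inner product $(u,v)=\int uv\,\gamma_0\gamma_1\rho\,dx$. Let $a_jp_j$ be the component of $f/\gamma_1$ among the polynomials of degree at most $j$ that are orthogonal to all lower degrees. Here $a_j\ge0$ and $(p_j,p_j)=1$.

If $a_j^{1/j}\to0$, then by (A1) the series $\sum a_jp_j$ converges to an entire function. That function equals $f/\gamma_1$ almost everywhere, so all $f_k$ coincide, contrary to Assumption 1. Thus $a_j\ge a^j$ for some $a>0$ and infinitely many $j$.

For such $j$, take $N=\lceil j!\,e^{Aj}\rceil$, so that $\ell\sim j$. Let $g=Gf$. By (9) and (A3), each function $(f_k-g)\gamma_0p_j$ has $C^1$ norm $\lesssim1$. Also $0\le w_i-\tilde w_i\le Cw_i/N$. Assumption 3 and (7) now give

$$\big|\big((f-g)/\gamma_1,\,p_j\big)\big|\le e^{Cj}\big(e^{-Aj/2}+N^{-c}+N^{-1}\big),$$

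where $C$ does not depend on $A$.

For a large fixed $A$, it follows that $(g/\gamma_1,p_j)\ge a^j/2$. Taylor terms of degree below $j$ contribute nothing to this inner product, and those above $30\ell$ contribute $O(N^{-10})$. Hence $|c^1_\beta(g)|\gtrsim1$ in some degree between $j$ and $30\ell$. Since $j!\gtrsim N$, Lemma 2 gives $\|g-S_1g\|\gtrsim1$. The result follows from (A3) and (2). ∎

## Appendix F. Proof of Theorem 3

By (A4), $\bar\Lambda\le N^{-100}$. Thus $\nu/2\le\tilde\nu\le\nu$ for every design.

### F.1. Upper Bound

Place $\lceil\log^3N\rceil$ equally spaced points inside each region. Share a budget $N_k$ equally among them, rounding down, with $N_1=N/2$ and $N_k=N^{2/3}$ for $k>1$. The local estimates in Appendix B hold on $D_k$ with $N_k$ in place of $N$. The estimates for $G$ hold unchanged, by using $D_1$. The variance of $\hat y_2$ is therefore $\lesssim N^{-2/3}$.

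Let $M$ be a common envelope of the $f_k$, and put $g_*=G(f-f_1)$. Since $f-f_1$ vanishes on $D_1$, (6) and (8) give

$$N\|g_*\|^2\lesssim\int(f-f_1)g_*\,d\tilde\nu\le CMN^{2/3}\|g_*\|.$$

So $\|g_*\|\lesssim MN^{-1/3}$. The bias on $D_k$ equals

$$(I-S_k)(Gf_1-f_k)+(I-S_k)g_*,$$

which is $\lesssim MN^{-1/3}$ by (9)–(11). Since $\mathbb EM^2<\infty$, we get $\bar{\mathcal R}_2\lesssim N^{-2/3}$. With equal budgets in all regions, Appendix B gives $\bar{\mathcal R}_1\lesssim1/N$.

### F.2. Lower Bound

Fix any design and write $\varepsilon^2=\bar{\mathcal R}_2$. We will show that a small two-stage error produces a polynomial that is small on the design but not small on a region. Such a polynomial limits the accuracy of every linear predictor.

**Step 1: Two consequences of the risk bound.** Write $\hat y_2(x)=\sum_i\lambda_i(x)Y_i$. For $k\ge1$, let $b_k(x)$ be the norm on $H_k$ of the functional

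$$h\mapsto(h\mathbf 1_{D_k})(x)-\sum_i\lambda_i(x)(h\mathbf 1_{D_k})(x_i).$$

Independence of the local processes, the global process and the noise gives

$$\int\Big(\sum_{k\ge1}b_k^2+\sum_i\lambda_i^2/w_i\Big)dx\le\varepsilon^2.$$

By Cauchy–Schwarz, every $h\in H_k$ satisfies

$$\int_{D_k}h^2dx\le\varepsilon^2\Big(\|h\|_{H_k}^2+\int_{D_k}h^2d\nu\Big).\tag{15}$$

Taking $h=\gamma_k$ gives $\nu(D_k)+1\ge c\varepsilon^{-2}$, and hence $\varepsilon^2\ge c/N$. The same argument applies to $\hat y_1$ and proves its lower bound. We may now assume that $\varepsilon\le N^{-1/3}$. Put $T=\varepsilon N$, so that $T\ge c\sqrt N$.

Since $0<\alpha_0\le\alpha_k$, formula (3) shows that $\gamma_0\in H_k$. The bound on the $b_k$ therefore implies that the fixed response

$$f=\gamma_0\mathbf 1_{\mathbb X\setminus D_1}$$

has two-stage bias at most $C\varepsilon$ in $L^2$. We use this response from now on.

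Write $g=Gf=\gamma_0u$, and set $v_1=-u$ and $v_2=1-u$. The residual $f-g$ equals $\gamma_0v_i$ on the interval $U_i$, where $U_1=D_1$ and $U_2=\mathbb X\setminus D_1$. Note that $D_i\subseteq U_i$. Choose $a\in\{1,2\}$ to minimize $\|v_a\|$, let $a'$ be the other index, and put

$$\delta=\|v_a\|,\qquad h=\gamma_0v_a,\qquad E=\|h\|_{H_0}\le C\sqrt N.$$

**Step 2: The total residual.** Let $\Xi=\int|f-g|\,d\tilde\nu$, so that $\Xi\le CN$. We claim that

$$\Xi+1\le CN\delta.\tag{16}$$

This is immediate if $\delta\ge1/2$. If $\delta<1/2$, then $v_{a'}$ has constant sign and modulus at least $1/2$. Equation (5) with test function $\gamma_0$ gives $|\int(f-g)\gamma_0\,d\tilde\nu|\le C$, because $\langle g,\gamma_0\rangle_{H_0}=g(0)/\tau_0^2$ is bounded. The interval $U_a$ contributes at most $CN\delta$, so $\Xi\le C(N\delta+1)$. Also $\Xi\ge c\nu(D_{a'})$, which tends to infinity by Step 1. Hence $N\delta\ge1$, and (16) follows.

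The function $h$ is either $-g$ or $\gamma_0-g$. By (5) and (16),

$$|\langle h,\phi\rangle_{H_0}|\le CN\delta\|\phi\|+N^{-40}\quad\text{whenever }\|\phi\|_{H_0}\le N^4.\tag{17}$$

**Step 3: The norm of the residual.** We show that

$$E^2\le CN\delta^2\qquad\text{and}\qquad E^2\lesssim T\delta.\tag{18}$$

The first bound is (17) with $\phi=h$, since $\delta\ge c/N$.

For the second, let $s=S_ah$ and $e=h-s$. The function $e$ is tame, and on $D_a$ it is the negative of the two-stage bias. Thus $\|e\|\lesssim\varepsilon$ by (A3). By (4),

$$\|s\|_{H_a}^2=\int_{D_a}se\,d\nu\le\int_{D_a}he\,d\nu\lesssim T\delta.$$

By (A2), $\|s^{[0]}\|_{H_0}\lesssim\sqrt{T\delta}$ and $\|h-s^{[0]}\|\lesssim\varepsilon$. Using (17), we get

$$E^2=\langle h,s^{[0]}\rangle_{H_0}+\langle h,h-s^{[0]}\rangle_{H_0}\lesssim E\sqrt{T\delta}+T\delta,$$

which proves (18).

**Step 4: Sign changes.** Let $J$ be the number of sign changes of $f-g$. If the oscillation of $u$ on $\mathbb X$ is less than $\delta$, then neither $v_i$ vanishes on $\mathbb X$, and $J\le1$. Otherwise $\|v_a'\|\ge\delta/2$. The derivative $v_a'=-u'$ has envelope $CE$ and, by Rolle's theorem, at least $J-3$ zeros in $\mathbb X$. In both cases, (A4), (18) and $E\ge c\delta$ give

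$$J\le2\ell,\qquad J!\lesssim E^2/\delta^2\lesssim\min\{N,T/\delta\}.\tag{19}$$

By (A4), the same bounds hold for the number $J'$ of zeros of $v_a$ in $|z|\le2$.

Choose a polynomial $\omega$ of degree $J$, with leading coefficient $\pm1$ and roots in $\mathbb X$, such that $\omega(f-g)\ge0$. Equation (5) with test function $\gamma_0\omega$ gives

$$\int|f-g|\,|\omega|\,d\nu\lesssim E\sqrt{J!}+1\lesssim E^2/\delta+1\lesssim T.\tag{20}$$

**Step 5: A polynomial that is small on the design.** We find a region $D_k$ and a polynomial $p$, nonnegative on $D_k$, such that

$$\|p\|\gtrsim1,\qquad\int_{D_k}p\,d\nu\lesssim T,\qquad\deg p\le2t\ \text{ for some }t\le2\ell\text{ with }t!\lesssim T.\tag{21}$$

If $\delta<1/2$, take $k=a'$ and $p=\pm\omega$. On $D_k$ the residual has constant sign and is bounded away from zero, so (20) gives the integral bound. With $t=\lceil J/2\rceil$, (19) gives $t!\lesssim\sqrt N\lesssim T$.

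If $\delta\ge1/2$, take $k=a$. Factor $v_a=\pi\psi$, where $\pi$ is the real monic polynomial whose roots are the $J'$ zeros of $v_a$ in $|z|\le2$. Since $|\pi|\ge1$ on $|z|=3$, (A3) gives

$$M_\psi:=\max_{|z|\le3}|\psi(z)|\lesssim\delta.$$

Since $|\pi|\le3^{J'}$ on $\mathbb X$, we have $|\psi|\gtrsim\delta$ at some point of $\mathbb X$. The function $\log(M_\psi/|\psi|)$ is nonnegative and harmonic in $|z|<2$, and it is $O(\ell)$ at that point. By Harnack's inequality, it is $O(\ell)$ on all of $\mathbb X$. Hence $|\psi|\gtrsim1$ on $\mathbb X$. Now $p=\pm\pi\omega$ and $t=\max\{J,J'\}$ satisfy (21), by (19) and (20).

**Step 6: Conclusion.** Let $x_-<x_+$ be the endpoints of $D_k$, and put $\chi=(x-x_-)(x_+-x)$. The Markov–Lukács theorem (Szegő 1975, Section 1.21) states that a polynomial of degree at most $2t$ that is nonnegative on $[x_-,x_+]$ has the form $q_1^2+\chi q_2^2$, with $\deg q_1\le t$ and $\deg q_2\le t-1$. Apply this to $p$.

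Since $0\le\chi\le1$ on $D_k$, both $q=q_1$ and $q=\chi q_2$ satisfy $q^2\le p$ there. By (A1) and (21), at least one of them has $\|q\|\gtrsim1$. Its degree is at most $t+1$. Applying (15) to $\gamma_kq$ gives

$$1\lesssim\varepsilon^2\big((t+1)!+T\big)\|q\|^0\lesssim\varepsilon^3N,$$

after dividing by $\|q\|^2$. Hence $\varepsilon^2\gtrsim N^{-2/3}$. ∎
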